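# Estimating Score Functions of General Input Distributions from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for training neural networks on non-Gaussian inputs often require the score functions of the input density. Known nonparametric rates for estimating them become informative only when the sample size $n$ is exponential in the dimension $d$. We show that, for any fixed accuracy per coordinate, polynomially many samples suffice over large nonparametric classes. For smooth strongly log-concave densities, we analyze a polynomial-time estimator of the score functions of every order, and prove that the minimax risk for the first-order score is of exact order $d\log(d/\log n)/\log n$. Relative squared error $\varepsilon$ therefore costs $d^{\Theta(1/\varepsilon)}$ samples. We then remove all regularity assumptions: every log-concave density can be learned from $d^{\mathrm{poly}(1/\varepsilon)}$ samples, to error $\varepsilon$ per coordinate in relative entropy and in squared Wasserstein distance. In particular, polynomially many random points determine the volume of a convex body within a factor $e^{\varepsilon d}$.

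## 1 Introduction

Let $x\in\mathbb R^d$ have an unknown density $f$, and let the label come from a one-hidden-layer network,
$$y=\sum_{i=1}^k w_i^*\,g(\langle a_i^*,x\rangle)+\text{noise}.$$
For Gaussian $x$, Ge, Lee and Ma (2018) designed a loss whose local minima recover the weights. Gao, Makkuva, Oh and Viswanath (2019) extended the design to general smooth $f$, replacing Hermite polynomials by the score functions
$$\mathcal S_m(x)=\frac{\nabla^{(m)}f(x)}{f(x)}.$$
The tensor method of Janzamin, Sedghi and Anandkumar (2015) uses the same objects.

Since $f$ is unknown, $\mathcal S_m$ has to be estimated. Gao et al. do this by local likelihood of degree $p$, with pointwise error $d^{m/2}\,n^{-(p+1-m)/(2p+2+d)}$. The first factor is the typical Frobenius norm of $\mathcal S_m$. The second is the relative error, and for fixed $p$ it stays near one until $n$ is exponential in $d$. Ge, Kuditipudi, Li and Wang (2019) point to this as the limitation of the approach.

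We ask whether the exponential cost is necessary, and find that it is not. A score that is Lipschitz in a high-dimensional log-concave landscape is close to a global polynomial of bounded degree. Such a polynomial can be learned even though no two samples are near each other.

Our main contributions are:

- **Score function estimation.** For smooth strongly log-concave densities, one linear system estimates every contraction of $\mathcal S_m$ to squared error $\varepsilon$, with $d^{O(1/\varepsilon)}$ samples and operations (Theorem 1).
- **The minimax rate in high dimension.** For $m=1$ we prove a matching lower bound. This determines the minimax risk up to universal constants, for all sample sizes from polynomial to exponential (Theorem 2).
- **General input distributions.** Every log-concave density is learnable to fixed accuracy per coordinate from polynomially many samples. So are its entropy and its smoothed scores (Theorem 3). Polynomially many samples also suffice without convexity, under a log-Sobolev inequality and a Lipschitz score (Theorem 4). The estimators in these two theorems are not computationally efficient.

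**Related work.** Wibisono, Wu and Yang (2024) found the rate $n^{-2/(d+4)}$, up to logarithms, for Lipschitz scores of subgaussian densities. Lewis et al. (2025) study score estimation under shape constraints on the line. For log-concave density estimation, the squared Hellinger rate is $n^{-2/(d+1)}$ up to logarithms (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). These results concern fixed $d$. The high-dimensional guarantees we know of assume a model, such as a parametric family (Koehler, Heckett and Risteski, 2023) or a Gaussian mixture (Gatmiry, Kelner and Lee, 2024, who also fit scores by polynomials).

Eldan (2011) proved that polynomially many random points cannot determine the volume of a convex body within a constant factor. The covariance matrix determines it within $C^d$, by the slicing theorem (Klartag and Lehec, 2025). To our knowledge, the factor $e^{\varepsilon d}$ for arbitrary $\varepsilon$ is new.

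The work closest to our upper bounds is that of Bizeul and Klartag (2025). They use low-degree polynomials for the regression of Lipschitz functions under log-concave measures, and bound the metric entropy of those functions. The approximation inequality behind Theorem 1 appears in arXiv:2612.44755, and we include a proof for completeness. In our problem there are no labels, and the unknown is the measure itself. Theorem 3 relies on the recently proved Kannan–Lovász–Simonovits (KLS) conjecture (see Bizeul, Klartag and Lehec, 2026) and on a contraction theorem of Klartag and Putterman (2023).

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive universal constants, and $d\ge2$. The vector $G$ is standard Gaussian with density $\gamma$. If $X\sim f$, then $f_s$ is the density of $X+\sqrt s\,G$. Differential entropy is $H(f)$, and $W_p$ is the Wasserstein distance. For a field $\mathcal A$ of $m$-th order tensors,
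$$\|\mathcal A\|_*^2=\sup_{\|T\|_F\le1}\mathbb E_f\langle\mathcal A(X),T\rangle^2 .$$
In particular, $\mathbb E_f\|\mathcal A\|_F^2\le d^m\|\mathcal A\|_*^2$.

We use the following standard fact throughout. If $f=e^{-V}$ and $\nabla^2V\succeq I/K$, then $\mathrm{Var}_f(u)\le K\,\mathbb E_f|\nabla u|^2$, and 1-Lipschitz functions are subgaussian with variance proxy $K$.

## 2 Score Function Estimation

### 2.1 A polynomial estimator

Let $\mathcal P_q$ be the space of polynomials of degree at most $q$. Its dimension is $N=\binom{d+q}{q}$. Integration by parts gives $\mathbb E[p\,\mathcal S_m]=(-1)^m\mathbb E\nabla^{(m)}p$. We define $\widehat{\mathcal S}_m$ to be the tensor with entries in $\mathcal P_q$ that satisfies the empirical form of this identity:
$$\frac1n\sum_{i=1}^n p(X_i)\,\widehat{\mathcal S}_m(X_i)=\frac{(-1)^m}{n}\sum_{i=1}^n\nabla^{(m)}p(X_i)\qquad\text{for all }p\in\mathcal P_q. \tag{1}$$
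This is an $N\times N$ linear system, and we output zero if it is singular. For $m=1$ it is score matching (Hyvärinen, 2005) over polynomial vector fields.

### 2.2 Convergence rate

**Assumption 1.**

(a) $f=e^{-V}$, where $\nabla V$ is Lipschitz and $I/K\preceq\nabla^2V\preceq\beta I$ almost everywhere.

(b) The entries of $\mathcal S_m$ belong to $H^1(f)$, and $\mathbb E_f|\nabla\langle\mathcal S_m,T\rangle|^2\le B\|T\|_F^2$ for every $T$.

For $m=1$, part (b) follows from part (a) with $B=\beta^2$.

**Example 1 (Smoothed inputs).** Let $f$ be the density of $Y=X+\sqrt sG$, where $X$ is any $(1/K_0)$-strongly log-concave vector. For instance, $X$ may be a Gaussian restricted to an unknown convex set. Then Assumption 1 holds for every $m$, with
$$K=K_0+s,\qquad \beta=1/s,\qquad B=2(m+1)!\,s^{-m-1}.$$
To see (b), let $P$ be the contraction of the $m$-th Hermite tensor with $T$. Then $\langle\mathcal S_m(Y),T\rangle=(-1)^ms^{-m/2}\mathbb E[P(G)\mid Y]$. The conditional expectation has gradient
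$$s^{-1/2}\big(\mathbb E[\nabla P(G)\mid Y]-\mathrm{Cov}(P(G),G\mid Y)\big).$$
Now use $\mathrm{Cov}(G\mid Y)\preceq I$, $\mathbb EP^2\le m!\|T\|_F^2$ and $\mathbb E|\nabla P|^2=m\,\mathbb EP^2$.

**Theorem 1.** *Let Assumption 1 hold, and let $q\ge1$ and $n\ge C^qN^2/\delta$. With probability at least $1-\delta$,*
$$\|\widehat{\mathcal S}_m-\mathcal S_m\|_*^2\le\frac{CKB}{q}+\frac{C^qN^2\big(KB+(d\beta q)^m\big)}{n\delta}.$$
*For fixed $m,K,\beta,B,\delta$, squared error $\varepsilon$ is thus reached with $d^{O(1/\varepsilon)}$ samples and arithmetic operations.*

*Proof (sketch).* The population form of (1) defines the orthogonal projection of $\mathcal S_m$ onto $\mathcal P_q$. The first term is the error of this projection, and it does not depend on $d$. The second term is the sampling error of the linear system. Details are in Appendix A.1. ∎

### 2.3 Minimax optimality

Let $\mathcal F_d$ be the class of densities $e^{-V}$ with Lipschitz $\nabla V$ and $\frac12I\preceq\nabla^2V\preceq2I$. On this class, $\mathbb E_f|\mathcal S_1|^2$ lies between $d/2$ and $2d$. Let $\mathcal R(n,d)$ be the infimum of all $R$ such that some estimator achieves $\mathbb E_f|\widehat{\mathcal S}_1-\mathcal S_1|^2\le R$ with probability at least $3/4$, for every $f\in\mathcal F_d$.

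**Theorem 2.** *For $d^{C}\le n\le e^{cd}$,*
$$c\,d\,\frac{\log(d/\log n)}{\log n}\;\le\;\mathcal R(n,d)\;\le\;C\,d\,\frac{\log(d/\log n)}{\log n}.$$
*The estimator (1) attains the upper bound.*

*Proof (sketch).* For the lower bound, we add to $|x|^2/2$ a Gaussian random field with correlation length $\sqrt{d/r}$. A convex envelope enforces the Hessian constraint without changing the field at typical points. The gradients of the field have squared norm of order $d/r$. They are nearly independent at $n$ typical points once $r$ is a large multiple of $\log n/\log(d/\log n)$. Predicting them would take more information than the sample contains. Details are in Appendix A.2. ∎

**Remark 1.** For small fixed $\varepsilon$ and large $d$, error $\varepsilon d$ costs $d^{\Theta(1/\varepsilon)}$ samples. Error $O(1)$ costs $e^{\Omega(d)}$ samples. Theorem 2 describes the whole transition between these regimes.

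## 3 General input distributions

A log-concave density may have exponential tails and jumps at the boundary of its support. Theorem 1 then does not apply, and the score need not exist. We show that the sample complexity is nevertheless polynomial.

### 3.1 Theoretical results

A density is *isotropic* if it has mean zero and identity covariance.

**Theorem 3.** *Let $0<\varepsilon\le\frac12$ and $n\ge d^{\,\varepsilon^{-C}}$. There are estimators such that, for every log-concave density $f$ on $\mathbb R^d$, the following hold with probability at least $0.9$.*

1. *The density estimate $\hat f$ is log-concave, and*
$$\mathrm{KL}(f\,\|\,\hat f)\le\varepsilon d,\qquad|H(\hat f)-H(f)|\le\varepsilon d.$$
2. *In coordinates that make $f$ isotropic, $W_2(f,\hat f)^2\le\varepsilon d$.*
3. *If $f$ is isotropic, then for every $t\ge\varepsilon$ the score of $f_t$ is estimated with squared error at most $\varepsilon d$ in $L^2(f_t)$. If moreover $f>0$, $\mathcal S_1\in H^1(f)$ and $\mathbb E_f\|\nabla\mathcal S_1\|_F^2\le d/\varepsilon$, then $\mathcal S_1$ itself is estimated with squared error at most $\varepsilon d$ in $L^2(f)$.*

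*Proof (sketch).* After a large constant amount of noise is added, an isotropic log-concave vector is close to a Gaussian in $W_2$. The noise can be removed by a contraction. Hence $f$ is close to a Lipschitz image of a Gaussian, and therefore to a polynomial image of bounded degree. This bounds the metric entropy of all such densities by a polynomial in $d$, which gives part 2. Parts 1 and 3 follow from dimension-free stability bounds. Details are in Appendix B. ∎

The uniform density on a convex body $\Omega$ has entropy $\log\mathrm{vol}(\Omega)$, so part 1 gives the following.

**Corollary 1.** *From $d^{\,\varepsilon^{-C}}$ uniform points in an unknown convex body $\Omega\subset\mathbb R^d$, one can estimate $\mathrm{vol}(\Omega)^{1/d}$ within a factor $e^{\varepsilon}$, with probability at least $0.9$.*

**Remark 2.** The exponent in Theorem 3 must grow as a power of $1/\varepsilon$. For small fixed $\varepsilon$ and large $d$, part 2 requires $n\ge d^{\,c\varepsilon^{-1/5}}$ (Appendix B.3).

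### 3.2 Beyond log-concavity

**Assumption 2.** $f=e^{-V}$ with $V\in C^2$ and $-\beta I\preceq\nabla^2V\preceq\beta I$, where $\beta\ge1$. In addition, $f$ satisfies the log-Sobolev inequality $\mathrm{KL}(\rho\|f)\le\frac12\mathbb E_\rho|\nabla\log(\rho/f)|^2$ for all densities $\rho$.

Any other log-Sobolev constant reduces to this one by rescaling. These are standard conditions for sampling from a known density. They also suffice for learning an unknown one.

**Theorem 4.** *Under Assumption 2, $d^{\,C(\beta,\varepsilon)}$ samples suffice to produce $\hat f$ and $\widehat{\mathcal S}_1$ with*
$$W_2(f,\hat f)^2\le\varepsilon d,\qquad\mathbb E_f|\widehat{\mathcal S}_1-\mathcal S_1|^2\le\varepsilon d,$$
*with probability at least $0.9$.*

## 4 Design of landscape

The loss of Gao et al. depends on the data only through the tensor $\mathcal T=\mathbb E[y\,\mathcal S_4(x)]$. Its terms are $\mathcal T(a_i,a_i,a_j,a_j)$ and $\mathcal T(a_i,a_i,a_i,a_i)$. The norm $\|\cdot\|_*$ controls all of them at once.

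**Corollary 2.** *Let Assumption 1 hold with $m=4$ and fixed $K,\beta,B$, and let $\mathbb Ey^4\le1$. With $d^{O(1/\varepsilon^2)}$ samples and operations, one can compute $\widehat{\mathcal T}$ such that $\|\widehat{\mathcal T}-\mathcal T\|_F\le\varepsilon$ with probability at least $0.9$.*

*Proof.* Compute $\widehat{\mathcal S}_4$ from half of the sample, with $q=O(1/\varepsilon^2)$. Let $\widehat{\mathcal T}$ be the average of $y\widehat{\mathcal S}_4(x)$ over the other half. Condition on the first half. By Cauchy–Schwarz, the bias has Frobenius norm at most $\|\widehat{\mathcal S}_4-\mathcal S_4\|_*$. By (3) below, the total variance is at most $C^qd^4\|\widehat{\mathcal S}_4\|_*^2/n$. Apply Theorem 1 and Markov's inequality. ∎

**Remark 3.** Each term of the loss is thus estimated to fixed accuracy, uniformly over unit weight vectors, for any activation. Corollary 2 does not show that the estimated loss is free of spurious local minima. The perturbation argument of Gao et al. needs accuracy inverse polynomial in $d$. By Theorem 2, even the bound $\|\widehat{\mathcal S}_1-\mathcal S_1\|_*^2\le d^{-a}$, with $0<a<1$, costs $\exp(cd^a)$ samples.

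## 5 Conclusion

At fixed accuracy per coordinate, log-concave densities and their scores can be learned from polynomially many samples. For smooth strongly log-concave densities, the minimax rate is attained by solving a linear system.

Two questions remain open. The first is whether Theorem 3 can be achieved in polynomial time. The second is the optimal power of $1/\varepsilon$ in its exponent.

## A Proofs of Section 2

### A.1 Proof of Theorem 1

The following inequality is known (arXiv:2612.44755). Our proof uses the monotonicity calculation of Klartag and Putterman (2023).

**Lemma A.1.** *Under Assumption 1(a), for $q\ge1$ and $u\in H^1(f)$,*
$$\min_{p\in\mathcal P_q}\mathbb E_f(u-p)^2\le\frac{CK}{q}\,\mathbb E_f|\nabla u|^2 .$$

*Proof.* By scaling and density, we may take $K=1$ and $u\in C_c^\infty$. Let $h$ be $u$ minus its projection onto $\mathcal P_q$, and suppose $h\neq0$. Let $Y_s$ be a Brownian motion started at $X\sim f$, and put
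$$h_s(y)=\mathbb E[h(X)\mid Y_s=y],\qquad a(s)=\int h_s^2f_s,\qquad b(s)=\int|\nabla h_s|^2f_s .$$
Gaussian convolution is injective, so $a(s)>0$.

The law of $X$ given $Y_s=y$ is $(1+1/s)$-strongly log-concave, and its mean is Lipschitz in $y$. Hence $h_s$, $V_s=-\log f_s$ and their derivatives grow at most polynomially, locally uniformly in $s>0$. This justifies the calculations below. Also,
$$\nabla^2V_s=I/s-\mathrm{Cov}(X\mid Y_s)/s^2\succeq I/(1+s).$$

*Step 1: decay for large $s$.* Let $v(x)=\mathbb E\,h_s(x+\sqrt sG)$, so that $a(s)=\mathbb E_f[hv]$. Expanding in Hermite polynomials of $G$ gives
$$\sum_{j\ge0}\frac{s^j}{j!}\,\mathbb E_f\|\nabla^{(j)}v\|_F^2=a(s).$$
Choose $p\in\mathcal P_q$ with $\mathbb E_f\nabla^{(j)}(v-p)=0$ for all $j\le q$, by fixing its homogeneous parts from the top degree down. Applying the Poincaré inequality $q+1$ times gives $\mathbb E_f(v-p)^2\le\mathbb E_f\|\nabla^{(q+1)}v\|_F^2$. Since $h$ is orthogonal to $p$, Cauchy–Schwarz yields
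$$a(s)\le(q+1)!\,s^{-q-1}\,\mathbb E_fh^2. \tag{2}$$

*Step 2: monotonicity.* Let $\mathcal D=\partial_s-\frac12\Delta+\nabla V_s\cdot\nabla$. The heat equation gives $\mathcal Dh_s=0$ and $\frac d{ds}\int\phi_sf_s=\int(\mathcal D\phi_s)f_s$. Taking $\phi_s=h_s^2$ gives $a'=-b$. Taking $\phi_s=|\nabla h_s|^2$ and using Bochner's formula gives
$$
\begin{aligned}
b'&=-\int\big(\|\nabla^2h_s\|_F^2+2\langle\nabla^2V_s\nabla h_s,\nabla h_s\rangle\big)f_s\\
&=-\int(\Delta h_s-\nabla V_s\cdot\nabla h_s)^2f_s-\int\langle\nabla^2V_s\nabla h_s,\nabla h_s\rangle f_s\\
&\le-\frac{b^2}{a}-\frac{b}{1+s}.
\end{aligned}
$$
Therefore $(1+s)b/a$ is nonincreasing. If it ever took a value $\theta<q+1$, then $a(s)$ would be at least a constant times $s^{-\theta}$ for large $s$, contradicting (2). So $-a'/a\ge(q+1)/(1+s)$ for all $s>0$, and
$$a(s)\le(1+s)^{-q-1}\,\mathbb E_fh^2 .$$

*Step 3: summing over scales.* Put $s_{-1}=0$ and $s_j=2^j/q$ for $j\ge0$. For $\phi\in L^2(f)$, let
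$$\Delta_j\phi=\mathbb E[\phi(X)\mid Y_{s_{j-1}}]-\mathbb E[\phi(X)\mid Y_{s_j}].$$
These are orthogonal reverse martingale differences, and $h(X)=\sum_j\Delta_jh$.

Since $(1+z/q)^{q+1}\ge z^2/2$ for $z\ge0$, Step 2 gives $\mathbb E(\Delta_jh)^2\le8\cdot4^{-j}\,\mathbb Eh^2$. The conditional Poincaré inequality gives $\mathbb E(\Delta_ju)^2\le s_j\,\mathbb E|\nabla u|^2$. Thus
$$\mathbb Eh^2=\mathbb E[hu]=\sum_j\mathbb E[\Delta_jh\,\Delta_ju]\le\Big(\frac8q\,\mathbb Eh^2\;\mathbb E|\nabla u|^2\Big)^{1/2}\sum_{j\ge0}2^{-j/2}.\qquad∎$$

We need two facts about $p\in\mathcal P_q$. First, under any log-concave density (Carbery and Wright, 2001),
$$\mathbb Ep^4\le C^q(\mathbb Ep^2)^2. \tag{3}$$
Second, each coordinate derivative $\partial$ satisfies
$$\mathbb E(\partial p)^2\le\beta q\,\mathbb Ep^2. \tag{4}$$
To prove (4), let $\partial^*=-\partial+\partial V$ be the adjoint of $\partial$. Then $\mathbb E(\partial^*u)^2=\mathbb E(\partial u)^2+\mathbb E[u^2\partial^2V]$. By induction on $q$, we have $\mathbb E(\partial^*\partial p)^2\le\beta q\,\mathbb E(\partial p)^2$. Now apply Cauchy–Schwarz to $\mathbb E(\partial p)^2=\mathbb E[p\,\partial^*\partial p]$.

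*Proof of Theorem 1.* Let $\psi=(\psi_1,\dots,\psi_N)$ be an orthonormal basis of $\mathcal P_q$ in $L^2(f)$, with empirical Gram matrix $\widehat\Gamma$. Let $\Theta$ be the $N\times d^m$ matrix with rows $(-1)^m\mathbb E\nabla^{(m)}\psi_j$, and let $\widehat\Theta$ be its empirical version.

The projection of $\mathcal S_m$ onto $\mathcal P_q$ has coefficient matrix $\Theta$. The estimator has coefficient matrix $\widehat\Gamma^{-1}\widehat\Theta$. By Lemma A.1,
$$\|\widehat{\mathcal S}_m-\mathcal S_m\|_*^2\le CKB/q+\|\widehat\Gamma^{-1}\widehat\Theta-\Theta\|_{\rm op}^2 .$$
Since $\mathbb E\mathcal S_m=0$, the Poincaré inequality gives $\|\Theta\|_{\rm op}^2\le KB$. By (3) and (4),
$$\mathbb E\|\widehat\Gamma-I\|_F^2\le\frac{C^qN^2}{n},\qquad\mathbb E\|\widehat\Theta-\Theta\|_F^2\le\frac{N(d\beta q)^m}{n}.$$
With probability at least $1-\delta$, both squared norms are at most $2/\delta$ times these bounds. On that event $\|\widehat\Gamma-I\|_{\rm op}\le\frac12$, so
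$$\|\widehat\Gamma^{-1}\widehat\Theta-\Theta\|_{\rm op}\le2\|\widehat\Theta-\Theta\|_F+2\sqrt{KB}\,\|\widehat\Gamma-I\|_F .\qquad∎$$

### A.2 Proof of Theorem 2

**Upper bound.** Apply Theorem 1 with $m=1$, $K=\beta=2$, $B=4$, $\delta=1/4$ and
$$q=\Big\lfloor\frac{c_1\log n}{\log(d/\log n)}\Big\rfloor .$$
We have $\log N\le q\log(2ed/q)$. Hence $C^qN^2\le n^{1/4}$ when $c_1$ is small enough. The condition $n\ge d^C$ ensures that $q\ge1$ and that the second term of Theorem 1 is at most $Cn^{-1/2}\le C/q$. Therefore $\mathcal R(n,d)\le Cd/q$.

**Lower bound.** The range of $n$ forces $d$ to be large. Let $Z$ be the smooth stationary Gaussian field on $\mathbb R^d$ with covariance $e^{-|u-v|^2/2}$. In terms of independent standard Gaussians $\xi_\alpha$,
$$Z(u)=e^{-|u|^2/2}\sum_{\alpha\in\mathbb N^d}\xi_\alpha\frac{u^\alpha}{\sqrt{\alpha!}} .$$

**Lemma A.2.** *There is a universal $C_1$ such that, with probability at least $1-e^{-d}$,*
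$$|\nabla Z(0)|\le C_1\sqrt d\qquad\text{and}\qquad|\nabla Z(u)-\nabla Z(0)|\le C_1\sqrt d\,|u|\ \text{ for all }u.$$

*Proof.* Derivatives of $Z$ of order at most three along unit vectors have variance at most 15. Fix $j\in\{1,2\}$ and $R\ge1$, and consider the process $\partial_v^jZ(u)$ indexed by $|u|\le R$, $|v|=1$. It has bounded variance, and its canonical distance is at most $C(|u-u'|+|v-v'|)$.

Dudley's bound shows that the expected supremum of its absolute value is at most $C\sqrt{d\log(2R)}$. By Gaussian concentration, this supremum exceeds $C\sqrt{dR}$ with probability at most $e^{-3dR}$. Take a union bound over $(j,R)=(2,1)$ and $(1,1),(1,2),\dots$. The first case handles $|u|\le1$. The others handle $\nabla Z(0)$ and $|u|\ge1$. ∎

**Lemma A.3.** *Let $r$ exceed a universal constant, let $\rho\le\frac14$, and suppose that*
$$17\,rn\,(4\rho)^{r/16-2}\le\tfrac14. \tag{5}$$
*Let $u_1,\dots,u_n$ satisfy $r/4\le|u_i|^2\le4r$ and $|\langle u_i,u_j\rangle|\le\rho r$ for $i\neq j$. Then $(\nabla Z(u_i))_{i\le n}$ has covariance at least $\frac12I_{nd}$.*

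*Proof.* Let $J=\lceil r/16\rceil$. Write $Z=Z_0+Z_1$, where $Z_0$ collects the terms with $|\alpha|<J$. The two parts are independent. Their covariance functions are $e^{-(|u|^2+|v|^2)/2}\phi(\langle u,v\rangle)$, where $\phi$ is $\phi_0(t)=\sum_{j<J}t^j/j!$ or $\phi_1(t)=e^t-\phi_0(t)$, respectively. The cross-covariance of the gradients at $u$ and $v$ is
$$e^{-(|u|^2+|v|^2)/2}\Big[\phi'\,(I-uu^\top-vv^\top)+\phi''\,vu^\top+\phi\,uv^\top\Big].$$
At the given points, the bracket has norm at most $17r\max_{l\le2}|\phi^{(l)}|$.

For $t\ge r/4$, we have $e^{-t}\phi_0^{(l)}(t)\le\mathbb P[\mathrm{Poisson}(t)\le t/4]\le e^{-r/16}$. Since $\nabla Z(u_i)$ has covariance $I$, the diagonal blocks for $Z_1$ are at least $(1-17re^{-r/16})I\succeq\frac34I$.

For $|t|\le\rho r$, we have
$$|\phi_1^{(l)}(t)|\le\sum_{j\ge J-2}\frac{(\rho r)^j}{j!}\le(4\rho)^{J-2}e^{r/4}.$$
So each off-diagonal block for $Z_1$ has norm at most $17r(4\rho)^{J-2}\le1/(4n)$. The gradients of $Z_1$ therefore have covariance at least $\frac12I$. Adding $Z_0$ only increases it. ∎

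The next construction is that of Azagra, Le Gruyer and Mudarra (2018).

**Lemma A.4.** *Let $U$ be smooth. Let $E$ be a nonempty set of points $z$ such that $|\nabla U(x)-\nabla U(z)|\le M|x-z|$ for all $x$. Then there is a function $\widetilde U$ with $M$-Lipschitz gradient such that $\nabla\widetilde U=\nabla U$ on $E$.*

*Proof.* For $z\in E$, put $P_z^\pm(x)=U(z)+\langle\nabla U(z),x-z\rangle\pm\frac M2|x-z|^2$. Then $P_z^-\le U\le P_z^+$. The function $F(x)=\inf_{z\in E}P_z^+(x)+\frac M2|x|^2$ lies above each affine function $P_z^-(x)+\frac M2|x|^2$, and satisfies
$$F(x+v)+F(x-v)-2F(x)\le2M|v|^2 .$$
Its convex envelope $\bar F$ inherits both properties. For the second, translate all points of a convex combination by $\pm v$.

Hence $\widetilde U=\bar F-\frac M2|x|^2$ has $M$-Lipschitz gradient and satisfies $P_z^-\le\widetilde U\le P_z^+$. The last inequality forces $\nabla\widetilde U(z)=\nabla U(z)$. ∎

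*The prior.* Let $C_2$ be a large constant and $M\le\frac14$ a small one. Set
$$r=\frac{C_2\log n}{\log(d/\log n)},\qquad\ell=\sqrt{\frac dr},\qquad\tau=\frac{M}{C_1\sqrt r},\qquad U(x)=\tau\ell\,Z(x/\ell).$$
Note that $r\ge C_2$. Call $z$ *regular* if $|\nabla U(z)|\le M\sqrt d$ and $|\nabla U(x)-\nabla U(z)|\le M|x-z|$ for all $x$. By Lemma A.2 and stationarity, each fixed point is regular with probability at least $1-e^{-d}$.

If $0$ is regular, obtain $\widetilde U$ from Lemma A.4, with $E$ the set of regular points. Otherwise put $\widetilde U=0$. The density $f_U\propto\exp(-|x|^2/2-\widetilde U(x))$ belongs to $\mathcal F_d$.

In both cases $|\nabla\widetilde U(x)|\le M(\sqrt d+|x|)$. The identity $\mathbb E\langle X,X+\nabla\widetilde U(X)\rangle=d$ then gives $\mathbb E|X|^2\le2d$ under $f_U$. By the Gaussian log-Sobolev inequality,
$$\mathrm{KL}(f_U\|\gamma)\le\tfrac12\,\mathbb E_{f_U}|\nabla\widetilde U|^2\le3M^2d .$$

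Under the law $\mathbb P$, draw $U$, and then draw $n$ training points and $n$ test points $X_1',\dots,X_n'$ from $f_U$. Under the law $\mathbb Q$, draw all $2n$ points from $\gamma$, independently of $U$. By data processing, every event $A$ satisfies
$$\mathbb P(A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+1}{\log(1/\mathbb Q(A))}. \tag{6}$$
Apply (6) to the marginal laws of $(U,X_j')$. For small $M$, this gives
$$\mathbb P[\,0\text{ or }X_j'\text{ is not regular}\,]\le\frac{3M^2d+1}{d-1}\le\frac1{200}. \tag{7}$$

*The test points are spread out.* Call points $x_1,\dots,x_n$ *spread* if, with the points held fixed, $(\nabla Z(x_j/\ell))_j$ has covariance at least $\frac12I$. This is a property of the points alone.

Fix $U$ and let $b$ be the mean of $f_U$. The covariance of $f_U$ lies between $\frac12I$ and $2I$, by the Cramér–Rao and Poincaré inequalities. Put $\rho=8\sqrt{(\log n)/d}$. By Gaussian concentration, with probability at least $1-ne^{-c'd}-2n^{-2}\ge0.99$,
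$$d/4\le|X_j'-b|^2\le4d,\qquad|\langle X_i'-b,X_j'-b\rangle|\le\rho d\quad(i\ne j).$$
Here $c'$ is universal, and we take the constant $c$ in $n\le e^{cd}$ much smaller.

For small $c$, we also have $4\rho\le((\log n)/d)^{1/4}$. Hence $(4\rho)^{r/16-2}\le n^{-C_2/128}$, and (5) holds for large $C_2$. Apply Lemma A.3 to $u_j=(X_j'-b)/\ell$ and use stationarity. The test points are spread with $\mathbb P$-probability at least $0.99$.

*The contradiction.* Let $\zeta=e^{-10}$. Suppose that an estimator has error at most $\zeta\tau^2d/200$ with probability $3/4$, throughout $\mathcal F_d$. Call $X_j'$ a *hit* if
$$|\widehat{\mathcal S}_1(X_j')+X_j'+\nabla U(X_j')|^2\le\zeta\tau^2d .$$
Let $A$ be the event that the test points are spread and at least half of them are hits.

When $0$ and $X_j'$ are regular, the true score at $X_j'$ is $-X_j'-\nabla U(X_j')$. By (7) and Markov's inequality, the probability that the estimator succeeds but $X_j'$ is not a hit is at most $0.01$. A second use of Markov's inequality gives $\mathbb P(A)\ge0.75-0.02-0.01>0.7$.

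Under $\mathbb Q$, condition on all the points and on any randomness of the estimator. Suppose the test points are spread, and fix $\lceil n/2\rceil$ of them. The gradients of $U$ at these points form a Gaussian vector of dimension $D=\lceil n/2\rceil d$, with density at most $(\pi\tau^2)^{-D/2}$. If all are hits, this vector lies in a fixed ball of radius $\sqrt{\zeta\tau^2D}$. That has probability at most $(2e\zeta)^{D/2}\le e^{-2nd}$.

A union bound gives $\mathbb Q(A)\le2^ne^{-2nd}\le e^{-nd}$. Since $\mathrm{KL}(\mathbb P\|\mathbb Q)\le6M^2nd$, inequality (6) gives $\mathbb P(A)\le6M^2+1/(nd)<0.7$. This is a contradiction, so $\mathcal R(n,d)\ge\zeta\tau^2d/200\ge cd/r$. ∎

## B Proofs of Section 3

We use three results about a log-concave random vector $X$.

- **KLS** (Bizeul, Klartag and Lehec, 2026). If $X$ is isotropic, then $\mathrm{Var}\,u(X)\le C_P\,\mathbb E|\nabla u(X)|^2$, where $C_P$ is universal.
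- **Contraction** (Klartag and Putterman, 2023). For every $s>0$, there is a 1-Lipschitz map $\Psi$ such that $\Psi(X+\sqrt sG)$ has the law of $X$.
- **Entropy jump** (Ball and Nguyen, 2012). If $X$ is isotropic with Poincaré constant at most $C_P$, and $X'$ is an independent copy, then
$$H\Big(\frac{X+X'}{\sqrt2}\Big)-H(X)\ge\frac{H(G)-H(X)}{4(1+C_P)}.$$

### B.1 Learning in Wasserstein distance

Let $\mathcal C$ be the class of log-concave densities whose mean has norm at most 1 and whose covariance lies between $\frac12I$ and $2I$.

**Lemma B.1.** *For $0<\eta<1$, the class $\mathcal C$ has an $\eta\sqrt d$-net $\mathcal N\subset\mathcal C$ in $W_2$ with $\log|\mathcal N|\le d^{\,C/\eta^4}$.*

*Proof.* First let $X$ be isotropic. Repeat the proof of (2) with $q=0$, $h(x)=x_i$ and Poincaré constant $C_P$. It gives
$$\mathbb E\big(\mathbb E[X_i\mid X+\sqrt sG]\big)^2\le C_P/s.$$
So the minimum mean squared error of estimating $X$ at noise variance $1/t$ is at least $d(1-C_Pt)$. The I-MMSE identity (Guo, Shamai and Verdú, 2005) then gives
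$$I(X;X+\sqrt sG)\ge\frac d2\int_0^{1/s}(1-C_Pt)\,dt=\frac d{2s}-\frac{C_Pd}{4s^2}.$$
Consequently,
$$\mathrm{KL}\big(f_s\,\|\,N(0,(1+s)I)\big)=\frac d2\log\Big(1+\frac1s\Big)-I(X;X+\sqrt sG)\le\frac{C_Pd}{4s^2}.$$
For $s\ge1$, Talagrand's inequality yields $W_2(f_s,N(0,(1+s)I))^2\le C_Pd/s$. Apply the contraction $\Psi$ to both measures. The map $\Phi(z)=\Psi(\sqrt{1+s}\,z)$ satisfies
$$W_2(X,\Phi(G))^2\le C_Pd/s,\qquad\|\nabla\Phi\|_F^2\le2sd .$$
Truncating the Hermite expansion of $\Phi$ at degree $q$ costs at most $2sd/q$ in squared $L^2(\gamma)$ norm. Take $s=C/\eta^2$, and then $q=\lceil Cs/\eta^2\rceil$.

Every member of $\mathcal C$ is the image of an isotropic one under a $\sqrt2$-Lipschitz affine map. It is therefore within $\eta\sqrt d/4$ of the law of $P(G)$, for some polynomial map $P$ of degree at most $q$ with $\|P\|_{L^2(\gamma)}\le2\sqrt d$.

These maps form a Euclidean ball of dimension $dN$, where $N=\binom{d+q}{q}$. The ball has an $\eta\sqrt d/4$-net of size $(C/\eta)^{dN}$, and the $L^2(\gamma)$ distance between maps bounds $W_2$ between their images. So $\mathcal C$ is covered by this many $W_2$-balls of radius $\eta\sqrt d/2$. Choose one member of $\mathcal C$ from each ball that meets it. ∎

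**Lemma B.2.** *From $d^{\,C/\eta^4}$ samples of $f\in\mathcal C$, one can select $\tilde f\in\mathcal C$ with $W_2(f,\tilde f)\le C\eta^{1/3}\sqrt d$, with probability at least $0.95$.*

*Proof.* We use the minimum distance method of Yatracos (1985). For each pair in $\mathcal N$, fix a 1-Lipschitz function $\phi$ that attains their $W_1$ distance. Each $\phi$ has variance at most $2d$ under $f$. With $C\eta^{-2}\log(2|\mathcal N|)$ samples, medians of means give estimates $\hat m_\phi$ that are all within $\eta\sqrt d$ of $\mathbb E_f\phi$, with probability $0.95$.

Choose $\tilde f\in\mathcal N$ to minimize $\max_\phi|\mathbb E_{\tilde f}\phi-\hat m_\phi|$. The net point $f^\circ$ nearest to $f$ achieves at most $2\eta\sqrt d$. Hence $W_1(f^\circ,\tilde f)\le4\eta\sqrt d$ and $W_1(f,\tilde f)\le5\eta\sqrt d$.

Let $R$ be the distance between the two points of an optimal $W_1$ coupling. Members of $\mathcal C$ satisfy $\mathbb E|X|^4\le Cd^2$. By Hölder's inequality,
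$$\mathbb ER^2\le(\mathbb ER)^{2/3}(\mathbb ER^4)^{1/3}\le C\eta^{2/3}d.\qquad∎$$

### B.2 Stability of scores and entropy

Part (a) of the next lemma follows Polyanskiy and Wu (2016).

**Lemma B.3.** *Let $f,\tilde f$ have finite second moments and $W_2(f,\tilde f)\le w$. For $s>0$, put $\chi=w\sqrt{d/s}+w^2/(2s)$.*

*(a) $\mathbb E_{f_s}[-\log\tilde f_s]\le H(\tilde f_s)+\chi$, and $|H(f_s)-H(\tilde f_s)|\le\chi$.*

*Suppose further that $fe^{-|x|^2/(4s)}$ and $\tilde fe^{-|x|^2/(4s)}$ are log-concave.*

*(b) $\mathbb E_{f_s}|\nabla\log\tilde f_s-\nabla\log f_s|^2\le8\chi/s$.*

*(c) If $f>0$ and $\mathcal S_1\in H^1(f)$, then $\widehat{\mathcal S}_1(x)=\mathbb E\,\nabla\log\tilde f_s(x+\sqrt sG)$ satisfies*
$$\mathbb E_f|\widehat{\mathcal S}_1-\mathcal S_1|^2\le8\chi/s+2s\,\mathbb E_f\|\nabla\mathcal S_1\|_F^2 .$$

*Proof.* (a) The function $-\log\tilde f_s$ has Hessian at most $I/s$. Its gradient has second moment at most $d/s$ under $\tilde f_s$. A second-order Taylor bound along an optimal coupling of $f_s$ and $\tilde f_s$ gives the first claim. The second follows from $H(f_s)\le\mathbb E_{f_s}[-\log\tilde f_s]$ and symmetry.

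(b) Let $Y=X+\sqrt sG$ and $D(y)=\mathbb E[X\mid Y=y]=y+s\nabla\log f_s(y)$. Define $\widetilde D$ in the same way from $\tilde f$. The posteriors are $1/(2s)$-strongly log-concave, so $0\preceq\nabla D\preceq2I$. Thus $x\mapsto D(x+\sqrt sG)-x$ is 1-Lipschitz. It follows that
$$e(f,D)=\big(\mathbb E_f|D(Y)-X|^2\big)^{1/2}$$
changes by at most $w$ when its first argument is replaced by $\tilde f$. The same is true for $\widetilde D$. Each posterior mean is optimal for its own prior, so
$$e(f,\widetilde D)\le e(\tilde f,\widetilde D)+w\le e(\tilde f,D)+w\le e(f,D)+2w .$$
Since $e(f,D)^2\le sd$, we get
$$\mathbb E_{f_s}|\widetilde D-D|^2=e(f,\widetilde D)^2-e(f,D)^2\le4w\sqrt{sd}+4w^2\le8s\chi .$$
Divide by $s^2$.

(c) By Jensen's inequality, the error is at most $\mathbb E|\nabla\log\tilde f_s(Y)-\mathcal S_1(X)|^2$. Since $\nabla\log f_s(Y)=\mathbb E[\mathcal S_1(X)\mid Y]$, this equals the quantity in (b) plus $\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\mathcal S_1(X)\mid Y)$. The posterior has Poincaré constant at most $2s$, which bounds the last term. ∎

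**Lemma B.4.** *For $f\in\mathcal C$ and $0<s\le\frac12$, we have $0\le H(f_s)-H(f)\le Cs^{c}d$.*

*Proof.* Adding independent noise increases entropy. So we may assume that $X\sim f$ is isotropic, at the cost of doubling $s$.

Let $\bar X$ be a convex combination of copies of $X$. Then (Cover and Zhang, 1994)
$$H(\bar X)\le\mathbb E[-\log f(\bar X)]\le H(X). \tag{8}$$
For $k$ a power of two, let $\Sigma_k$ be the sum of $k$ fresh copies of $X$, divided by $\sqrt k$. Put $D_k=H(G)-H(\Sigma_k)$.

By KLS and the entropy jump, $D_k-D_{2k}\ge\theta D_k$ for a universal $\theta>0$. By (8), $D_1-D_2\le\frac d2\log2$. Hence $D_1\le Cd$ and $D_k\le Cdk^{-c}$.

For any $\lambda>0$,
$$
\begin{aligned}
H(X+\sqrt sG)&\le H(X+\lambda\Sigma_k+\sqrt sG)\\
&\le H(X+\lambda\Sigma_k)+H(\lambda\Sigma_k+\sqrt sG)-H(\lambda\Sigma_k)\\
&\le H(X)+d\log(1+\lambda\sqrt k)+\frac d2\log\Big(1+\frac s{\lambda^2}\Big)+D_k .
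\end{aligned}
$$
The second line is data processing for the mutual information with $G$. The third uses (8) and the fact that Gaussians maximize entropy for a given covariance. Take $\lambda=s^{1/4}$ and $k\in[s^{-1/4},2s^{-1/4})$. ∎

### B.3 Proof of Theorem 3 and Remark 2

*Proof of Theorem 3.* Use $Cd^2$ samples to center and whiten the data. By the fourth-moment bound and Chebyshev's inequality, the transformed density lies in $\mathcal C$ with probability $0.95$. Lemma B.2, applied to fresh samples, gives $\tilde f$ with $w=C\eta^{1/3}\sqrt d$. In the whitened coordinates, set $\hat f=\tilde f_s$.

The function $-\log\tilde f_s$ is convex. By Jensen's inequality and Lemmas B.3(a) and B.4,
$$\mathrm{KL}(f\|\hat f)\le\mathbb E_{f_s}[-\log\tilde f_s]-H(f)\le2\chi+Cs^cd,\qquad|H(\hat f)-H(f)|\le\chi+Cs^cd .$$
Both quantities are unchanged when an invertible affine map is applied to $f$ and $\hat f$. Also $W_2(f,\hat f)\le w+\sqrt{sd}$, and passing to isotropic coordinates multiplies this by at most $\sqrt2$.

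For part 3, map $\tilde f$ back to the original coordinates, where $W_2(f,\tilde f)\le\sqrt2w$. Apply Lemma B.3(b) at noise level $t$, noting that its bound decreases in $t$. Apply Lemma B.3(c) at noise level $s$.

Finally, take $s=\epsilon^{C_3}$ with $\epsilon=\varepsilon$, and then $\eta=s^{C_4}$, for large universal $C_3$ and $C_4$. All the required bounds hold, and the sample size is at most $d^{\,\varepsilon^{-C}}$. ∎

*Proof of Remark 2.* Suppose an estimator satisfies part 2 on $\mathcal F_d$. Its $W_2$ error in the original coordinates is at most $\sqrt{2\varepsilon d}$. Replace its output by a nearly closest member of $\mathcal F_d$, which at most triples this bound. Lemma B.3(c) with $s=\varepsilon^{1/5}$ then gives $\mathcal R(n,d)\le C\varepsilon^{1/5}d$. Theorem 2 and the monotonicity of $\mathcal R$ in $n$ imply $n\ge d^{\,c\varepsilon^{-1/5}}$. ∎

### B.4 Proof of Theorem 4

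Assumption 2 implies a Poincaré inequality with constant 1, so $\mathrm{Cov}(X)\preceq I$. After centering with $Cd$ samples, we may assume that the mean $b$ has $|b|\le1$. Then $\mathbb E|X|^4\le Cd^2$.

Consider the Langevin iterates
$$x_0=b+G_0,\qquad x_{j+1}=x_j-\lambda\nabla V(x_j)+\sqrt{2\lambda}\,G_{j+1},$$
with laws $\rho_j$. Since $\mathbb E\nabla V(X)=0$, we have $|\nabla V(b)|\le\beta\sqrt d$. The log-Sobolev inequality then gives $\mathrm{KL}(\rho_0\|f)\le C\beta^2d$. For $\lambda\le1/(4\beta^2)$, Theorem 1 of Vempala and Wibisono (2019) states that
$$\mathrm{KL}(\rho_j\|f)\le e^{-\lambda j}\,\mathrm{KL}(\rho_0\|f)+8\lambda\beta^2d .$$
Moreover, $W_2(\rho_j,f)^2\le2\,\mathrm{KL}(\rho_j\|f)$ (Otto and Villani, 2000). So $W_2(\rho_j,f)\le\eta\sqrt d/8$ for some $\lambda$ and $j$ that depend only on $\beta$ and $\eta$.

The vector $x_j\in\mathbb R^d$ is a $\Lambda$-Lipschitz function of $(j+1)d$ standard Gaussians, where $\Lambda=\Lambda(\beta,\eta)$. Its Jacobian has squared Frobenius norm at most $\Lambda^2d$. The truncation and covering steps of Lemma B.1 now give an $\eta\sqrt d$-net inside the class, of log-cardinality at most $d^{\,C(\beta,\eta)}$.

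The proof of Lemma B.2 selects a member $\hat f$ of this net with $W_2(f,\hat f)\le C\eta^{1/3}\sqrt d$. Lemma B.3(c) applies whenever $s\le1/(2\beta)$, and bounds the score error by $8\chi/s+2s\beta^2d$. Choose $s$ small, and then $\eta$ small, in terms of $\beta$ and $\varepsilon$. ∎
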